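# The Limits of Ultra-High-Dimensional Mediation Analysis with a Nonlinear Link and No Propensity Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Bo, Ghassami and Mukherjee (2024) estimate natural direct and indirect effects at the rate $n^{-1/2}$ in a sparse linear model with $p\gg n$ covariates and $q\gg n$ mediators. They use no propensity model, and they model only the conditional mean and covariance of the mediators. We show that the extension to generalized linear models, which they leave open, is impossible under these assumptions. If $p/n\to\infty$ and the link is continuous, grows at most exponentially, and is not a polynomial of degree at most two, then no estimator is uniformly consistent, even with all coefficients known.

We then determine how much is recovered when the mediators are conditionally independent. Consider logistic regression, or Gaussian noise with a smooth, increasing, non-affine link having bounded derivatives. Let the outcome coefficients be $k$-sparse, with mediator part $\gamma$ in the unit ball. Assume bounded row sparsity in the mediator model, $p\ge n^3$, $\log q\lesssim\log p$ and $k\log p=o(n)$. The minimax rate for the mediation functional is then
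$$n^{-1/2}+\frac{k\log p}{n}+\|\gamma\|_\varrho^3 .$$
Here $\varrho=2$ for dependent mediators. For independent mediators, $\varrho=3$, $6$ or $\infty$ according to whether their density ratio between arms is unrestricted, has bounded variance, or is bounded above and below. Thus at fixed signal strength, too few active mediators rule out root-$n$ estimation. One debiased estimator attains all four rates.

## 1 Introduction

Causal mediation analysis splits the effect of a treatment into a part that passes through given intermediate variables and a part that does not. In molecular studies, both the mediators and the confounders can far outnumber the subjects. A credible model for treatment assignment is then hard to specify, which makes methods that avoid one attractive.

Bo, Ghassami and Mukherjee (2024), henceforth BGM, give such a method for ultra-high-dimensional (UHD) linear models with treatment interactions. Their estimator is $\sqrt n$-consistent and asymptotically normal with an arbitrary propensity score and with no parametric law for the mediator errors. They name generalized linear models as the next case to study. That case is important because many outcomes are binary or counts. One might expect it to be routine, since Lasso debiasing carries over to generalized linear models.

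**Our contribution:** We show that a nonlinear link creates an error that no debiasing can remove, and we find its order.

First, under BGM's assumptions on the covariates and mediators, uniform consistency fails for the logistic, probit and exponential links, among others (Theorem 5.3). One active mediator suffices. The propensity score in our example takes two values, both between $1/4$ and $3/4$, and depends on one linear index.

Second, we allow the mediators to form conditionally independent blocks, and we measure their overlap between arms on a continuous scale. For smooth increasing links with bounded derivatives, we prove upper and lower bounds containing the same cubic norm $\kappa(\gamma)$ of the mediator coefficients (Theorems 5.4 and 5.5). The lower bound holds for each $k$-sparse $\gamma$ in the unit ball, even if $\gamma$ is known. The estimator knows neither $\gamma$, nor the blocks, nor the overlap. Under the conditions in the abstract, with $q\ge n$ and $d=p+q$, the main cases are as follows.

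| Mediators given $(X,A)$ | Density ratio between arms | $\kappa(\gamma)$ | Best rate over all $k$ when $\lVert\gamma\rVert_2=1$ |
|---|---|---|---|
| dependent | bounded or unrestricted | $\lVert\gamma\rVert_2^3$ | $1$ |
| independent | unrestricted | $\lVert\gamma\rVert_3^3$ | $(\log d/n)^{1/3}$ |
| independent | bounded variance | $\lVert\gamma\rVert_6^3$ | $(\log d/n)^{1/2}$ |
| independent | bounded above and below | $\lVert\gamma\rVert_\infty^3$ | $n^{-1/2}+(\log d/n)^{3/5}$ |

In the last row, with $k$ coefficients of equal size, the parametric rate is attainable exactly when $n^{1/3}\lesssim k\lesssim\sqrt n/\log d$. In the other rows it is attainable at no sparsity level.

Section 2 sets up the problem. Section 3 constructs the estimator, and Section 4 bounds its irreducible bias. Section 5 states the theorems, and Section 6 lists what remains open. All proofs are in the appendices.

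### 1.1 Related Work

Closed-form mediation formulas for binary outcomes usually assume normal mediator errors (VanderWeele and Vansteelandt, 2010). Guo et al. (2024) and Rakshit and Guo (2024) treat generalized linear outcomes with many mediators, but without UHD confounders. Zhao et al. (2026) allow an unknown link. They estimate the propensity score and take the mediator errors to be independent of treatment given the covariates. Qi and Zhang (2026) extend the multiply robust theory of Tchetgen Tchetgen and Shpitser (2012) to high dimensions. They need a correct model for either the propensity score or the cross-world regression on the covariates. With a linear link, BGM's two structural equations supply the latter. With a nonlinear link they do not. We know of no earlier minimax analysis of this situation.

The closest antecedent of Theorem 5.3 is Robins and Ritov (1997), who showed that an unrestricted propensity score together with an unrestricted regression prevents uniform consistency. We place their mechanism in the higher moments of the mediators, so that both regressions remain correctly specified and sparse. The comparison of two mixtures follows Robins et al. (2009). The Hermite calculation for a hidden direction is in the style of Diakonikolas et al. (2017). Terms of order $k\log p/n$ are known for regression coefficients (Cai and Guo, 2017; Cai et al., 2023).

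Our weights adapt those of Javanmard and Montanari (2014), Athey et al. (2018) and BGM. The bias bound is a two-parameter version of Lindeberg's replacement argument, in the operator form of Trotter (1959). That overlap in high dimensions limits coordinatewise differences between arms was emphasized by D'Amour et al. (2021). The new elements here are the cubic term, its sharp dependence on overlap, and the surrogate functional that attains it.

## 2 Notations and Problem Setting

We write $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm, maximized over unit projections in the case of a vector. The letter $Z$ denotes a standard normal variable, and $e_1$ is the first basis vector. Put $d=p+q$ and $\lambda=\sqrt{\log d/n}$, and assume $d\ge n$. Fix a number $L$ exceeding a suitable absolute constant. Constants $c,C$ depend only on $L$, the link and the family of outcome laws. All $O_p$ statements are uniform over the model.

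We observe $n$ independent copies of $(X,A,M,Y)$, with $X\in\mathbb R^p$, $A\in\{0,1\}$ and $M\in\mathbb R^q$. Let $W=(X,M)$ and $\phi_a=(\beta_a,\gamma_a)$. The model is
$$M=B_AX+U,\qquad Y=g(W^\top\phi_A)+\epsilon, \tag{2.1}$$
where $\mathbb E[U\mid X,A]=0$, $\operatorname{Var}(U\mid X,A)=\Sigma_A$ and $\mathbb E[\epsilon\mid W,A]=0$. We call the known function $g$ the link. BGM study $g(t)=t$.

We keep their consistency and sequential exchangeability assumptions. We also assume that the mediator laws in the two arms are mutually absolutely continuous given $X$, with density ratio $\mathsf r=f(M\mid X,A=0)/f(M\mid X,A=1)$. Then $\mathbb E[Y^{(a,M^{(a')})}]$ is identified (Imai et al., 2010) as
$$\theta_{aa'}=\mathbb E\big[\mathbb E\{g(W^\top\phi_a)\mid X,A=a'\}\big].$$
The mediation functional is $\theta_{10}$. The natural effects are $\theta_{\rm NDE}=\theta_{10}-\theta_{00}$ and $\theta_{\rm NIE}=\theta_{11}-\theta_{10}$. Their sample-average versions differ from them by $O_p(n^{-1/2})$.

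**Assumption 2.1 (Blocks and overlap).** There are a partition $\mathcal G$ of $\{1,\dots,q\}$ and an exponent $\alpha\in[1,\infty]$ such that:

1. The blocks $M_G$, $G\in\mathcal G$, are independent given $(X,A)$.
2. The Hellinger distances $h_G(x)=\|\sqrt{f_G(\cdot\mid x,A=0)}-\sqrt{f_G(\cdot\mid x,A=1)}\|_{L^2}$ between the two laws of $M_G$ satisfy $\mathbb E\|(h_G(X))_{G\in\mathcal G}\|_\alpha\le L$.

With a single block the assumption is empty, which is BGM's setting. With $\alpha=\infty$ the second part is empty. Let $\alpha^*$ be the conjugate exponent, and define
$$w_G=\|\gamma_G\|_2,\qquad \kappa(\gamma)=\|(w_G^3)_{G\in\mathcal G}\|_{\alpha^*}=\|w\|_{3\alpha^*}^3 .$$

**Remark 2.2.** Suppose the propensity score is bounded away from $0$ and $1$. A bound on $\mathbb E[\mathsf r^2\mid A=1]$ then gives part 2 with $\alpha=2$. Indeed, $\sum_Gh_G^2$ is at most the Kullback–Leibler divergence, which is at most $\log\mathbb E[\mathsf r^2\mid X,A=1]$.

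A bound on $|\log \mathsf r|$ gives part 2 with $\alpha=1$. In that case the oscillations of the blockwise log-ratios sum to a bounded quantity, and each $h_G$ is at most a constant times the corresponding oscillation.

## 3 Debiased Estimator for the Mediation Functional

Fix $(a,a')$ and write $\phi=(\beta,\gamma)$ for $\phi_a$. Define
$$T=X^\top(\beta+B_{a'}^\top\gamma),\qquad R=\gamma^\top U,\qquad v_b=\gamma^\top\Sigma_b\gamma,\qquad \Gamma(t,v)=\mathbb E\,g(t+\sqrt v\,Z).$$
Subscripts on $\Gamma$ denote partial derivatives.

The target is the mean of $g(T+R)$ when every unit draws $R$ from arm $a'$. A unit in the other arm has an error from the wrong law, but at the right covariate value. We keep that error and correct only for the difference in variance, as if it were Gaussian. This gives the surrogate
$$\theta^\star_{aa'}=\mathbb E\big[g(T+R)+\Gamma(T,v_{a'})-\Gamma(T,v_A)\big]. \tag{3.1}$$

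To estimate it, split the sample into five folds $\mathcal D_l$ of size $m=n/5$. Let $I_{b,l}$ be the set of units of arm $b$ in fold $l$. For $\vartheta=(\beta',\gamma',\rho_0,\rho_1)$, put
$$T_i(\vartheta)=X_i^\top(\beta'+\rho_{a'}),\qquad R_i(\vartheta)=M_i^\top\gamma'-X_i^\top\rho_{A_i}.$$
Let $v_{b,l}(\vartheta)$ be the average of $R_i(\vartheta)^2$ over $I_{b,l}$, and set
$$F_l(\vartheta)=\frac1m\sum_{i\in\mathcal D_l}\big\{g(T_i+R_i)+\Gamma(T_i,v_{a',l})-\Gamma(T_i,v_{A_i,l})\big\}.$$

**Algorithm 1.**

*Step 1.* On $I_{a,1}$, let $\hat\phi=(\hat\beta,\hat\gamma)$ minimize the average of $\int_0^{W_i^\top\phi'}g(t)\,dt-Y_iW_i^\top\phi'$ plus the penalty $K_1\lambda\|\phi'\|_1$. On $I_{b,1}$, obtain each row of $\hat B_b$ by the Lasso with the same penalty. Put $\hat\vartheta=(\hat\beta,\hat\gamma,\hat B_0^\top\hat\gamma,\hat B_1^\top\hat\gamma)$.

*Step 2.* Compute $\nabla F_2(\hat\vartheta)=(z_\beta,z_\gamma,z_0,z_1)$ and $z_\phi=(z_\beta,\ z_\gamma+\hat B_0z_0+\hat B_1z_1)$.

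*Step 3.* Call a weight vector $\tau$ admissible if $n\|\tau\|_2^2\le K_2$ and $\|\tau\|_\infty\le n^{-2/3}$. Choose admissible $\hat\tau$ and $\hat\omega_b$, $b\in\{0,1\}$, minimizing respectively
$$\Big\|z_\phi-\sum_{i\in I_{a,4}}\tau_i\,g'(W_i^\top\hat\phi)W_i\Big\|_\infty\qquad\text{and}\qquad\Big\|z_b-\sum_{i\in I_{b,5}}\omega_{b,i}X_i\Big\|_\infty .$$

*Return*
$$\hat\theta_{aa'}=F_3(\hat\vartheta)+\sum_{i\in I_{a,4}}\hat\tau_i\{Y_i-g(W_i^\top\hat\phi)\}+\sum_{b=0}^1\sum_{i\in I_{b,5}}\hat\omega_{b,i}R_i(\hat\vartheta).$$

The natural effects are estimated by taking differences. For increasing $g$, every optimization problem above is convex.

## 4 Bias Analysis and Connection to the Linear Setting

The regularity conditions used here are listed in Section 5.1.

**Proposition 4.1.** *Under Assumptions 2.1, 5.1 and 5.2,*
$$|\theta^\star_{aa'}-\theta_{aa'}|\le C\kappa(\gamma_a).$$
*Moreover, $\theta^\star_{aa'}=\theta_{aa'}$ if $g$ is affine, if $R$ is Gaussian given $(X,A)$, or if the law of $R$ given $(X,A)$ does not depend on $A$.*

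The form of the bound has a simple explanation. With a linear link, only the conditional mean of the mediators matters. A nonlinear link also sees their conditional skewness, which (2.1) leaves free to vary with $X$. The skewness of block $G$ enters with weight $w_G^3$, and it differs between the arms by $O(h_G)$. Hölder's inequality turns $\sum_Gh_Gw_G^3$ into $\kappa(\gamma)$.

With few covariates and enough smoothness, one could learn the skewness as a function of $X$. The lower bounds below show that this cannot be done when $p\gg n$.

## 5 Theoretical Analysis

### 5.1 Assumptions

**Assumption 5.1 (Design and parameters).** For $a\in\{0,1\}$:

1. $\mathbb P(A=a\mid X)\ge1/L$ and $\mathbb E[XX^\top\mid A=a]\succeq I/L$. Given $A=a$, $\|X\|_{\psi_2}\le L$.
2. $\Sigma_a\succeq I/L$. Given $(X,A=a)$, $\|U\|_{\psi_2}\le L$.
3. $\|\phi_a\|_2\le L$ and $\|B_a\|_{\rm op}\le L$. Each of $\beta_a,\gamma_a$ has at most $k$ nonzero entries, and each row of $B_a$ has at most $s$, where $k\ge2$ and $s\ge1$.

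**Assumption 5.2 (Link and outcome errors).** We have $g'>0$, and the derivatives of $g$ of orders one to six are bounded and continuous. Given $(W,A)$, $\|\epsilon\|_{\psi_2}\le L$.

The upper bound does not use BGM's $\ell_1$ conditions on the rows of $B_a$ and on the Riesz representer. The laws in our lower bounds nevertheless satisfy all the conditions on $(X,A,M)$ in their Section 5.1, including those two.

For the lower bounds, fix a family of outcome laws $\Pi_t$ with mean $g(t)$, and let $Y\mid W,A\sim\Pi_{W^\top\phi_A}$.

### 5.2 Impossibility of Consistent Estimation

Let $\mathcal P_0$ be the set of laws satisfying (2.1) and Assumption 5.1 with
$$B_0=B_1=0,\qquad\phi_0=0,\qquad\beta_1=0,\qquad\gamma_1=e_1,$$
propensity score in $[1/4,3/4]$, and $\mathsf r\in[1/2,3/2]$. Let $Q_0\in\mathcal P_0$ be the law under which $X\sim N(e_1,I)$, $A\sim{\rm Ber}(1/2)$ and $M\sim N(0,I)$ are independent.

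**Theorem 5.3.** *Let $p/n\to\infty$. Suppose $g$ is continuous, $|g(t)|\le Ce^{C|t|}$, and $g$ is not a polynomial of degree at most two. There is $c>0$, depending only on $g$, such that the following hold for any family $\Pi$ and each $\theta\in\{\theta_{10},\theta_{\rm NDE},\theta_{\rm NIE}\}$.*

*(a) Every estimator satisfies $\liminf_n\sup_{P\in\mathcal P_0}P(|\hat\theta-\theta|\ge c)\ge1/2$.*

*(b) Every interval with coverage at least $1-\delta$ over $\mathcal P_0$ has length at least $2c$ with $Q_0$-probability at least $1-2\delta-o(1)$.*

Among monotone continuous links of at most exponential growth, only the affine ones escape this theorem. Part (b) shows that residual diagnostics cannot help, since honest intervals stay wide even when the mediators are exactly Gaussian.

The theorem also limits what can be done inside BGM's linear model. Suppose $Y$ is log survival time with standard normal error. Then $e^Y$ follows (2.1) with $g(t)=e^{t+1/2}$. So the natural effects on mean log survival are root-$n$ estimable, while those on mean survival are not uniformly consistently estimable.

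### 5.3 Minimax Rates and Asymptotic Normality

Define $c_b=\mathbb E[(\mathbb 1\{a'=b\}-\mathbb 1\{A=b\})\Gamma_v(T,v_b)]$ and
$$J=g(T+R)+\Gamma(T,v_{a'})-\Gamma(T,v_A)-\theta^\star_{aa'}+\sum_bc_b\frac{\mathbb 1\{A=b\}}{\mathbb P(A=b)}(R^2-v_b),$$
$$\sigma_n^2=5\operatorname{Var}(J)+n\sum_{i\in I_{a,4}}\hat\tau_i^2\operatorname{Var}(\epsilon_i\mid W_i,A_i)+n\sum_bv_b\|\hat\omega_b\|_2^2 .$$

**Theorem 5.4 (Upper bound).** *Let Assumptions 2.1, 5.1 and 5.2 hold, let $sk\lambda^2\to0$, and let $K_1,K_2$ be sufficiently large constants. Then*
$$\hat\theta_{aa'}-\theta_{aa'}=O_p\big(n^{-1/2}+sk\lambda^2+\kappa(\gamma_a)\big).$$
*If also $sk\lambda^2+|\theta^\star_{aa'}-\theta_{aa'}|=o(n^{-1/2})$ and $1/\sigma_n=O_p(1)$, then $\sqrt n(\hat\theta_{aa'}-\theta_{aa'})/\sigma_n\to N(0,1)$ in distribution.*

In particular, if the mediator errors are Gaussian, or have the same conditional law in both arms, root-$n$ estimation holds under BGM's sparsity condition $sk\log d=o(\sqrt n)$.

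For the converse, suppose the outcome laws satisfy Assumption 5.2 and
$$\chi^2(\Pi_t\,\|\,\Pi_{t'})\le\exp\{C(t-t')^2\}-1. \tag{5.1}$$
This holds for $\Pi_t=N(g(t),1)$. It also holds for logistic regression with $C=1/4$. Let $\mathcal P(\gamma)$ be the set of laws satisfying (2.1) and Assumptions 2.1 and 5.1, with $\gamma_1=\gamma$ and $\kappa(\gamma_0)\le\kappa(\gamma)$.

**Theorem 5.5 (Lower bound).** *Let $g$ be non-affine, let Assumption 5.2 and (5.1) hold, and let $p/n\to\infty$. There is $c>0$ such that for all large $n$, all $(\mathcal G,\alpha)$, and every $k$-sparse $\gamma$ with $\|\gamma\|_2\le1$,*
$$\inf_{\hat\theta}\sup_{P\in\mathcal P(\gamma)}P(|\hat\theta-\theta|\ge c\,r_n)\ge\tfrac13$$
*in each of the following cases:*

*(a) $r_n=\kappa(\gamma)$ and $\theta\in\{\theta_{10},\theta_{\rm NDE},\theta_{\rm NIE}\}$;*

*(b) $r_n=n^{-1/2}$ and $\theta\in\{\theta_{10},\theta_{\rm NDE}\}$;*

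*(c) $r_n=\min\{1,k\log p/n\}$ and $\theta\in\{\theta_{10},\theta_{\rm NDE}\}$, provided $p\ge n^3$.*

*The supremum may be restricted to $\mathbb E[\mathsf r^2\mid A=1]\le e^{1/4}$ if $\alpha\le2$. It may be restricted to $\mathsf r\in[1/2,3/2]$ if $\alpha=1$ or if there is one block.*

We call $r_n$ the minimax rate if such a lower bound holds and some estimator has error $O_p(r_n)$.

**Corollary 5.6.** *In the setting of Theorem 5.5, let $sk\lambda^2\to0$. Suppose that either (i) $sk\log d\lesssim\sqrt n$, or (ii) $s$ is bounded, $p\ge n^3$ and $\log q\lesssim\log p$. Then the minimax rate for $\theta_{10}$ and $\theta_{\rm NDE}$ over $\mathcal P(\gamma)$ is*
$$n^{-1/2}+\frac{k\log d}{n}+\kappa(\gamma). \tag{5.2}$$
*This is also the rate for $\theta_{\rm NIE}$ whenever the last term dominates.*

*Suppose further that (ii) holds, $q\ge n$, the blocks are singletons, and $\|\gamma\|_2=1$. Then the minimum of (5.2) over $k$ and $\gamma$ has order*
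$$n^{-1/2}+(\log d/n)^{(\alpha+2)/(3\alpha+2)}.$$
*If $\gamma$ has $k$ nonzero entries of equal magnitude, (5.2) is $O(n^{-1/2})$ if and only if*
$$n^{\alpha/(\alpha+2)}\lesssim k\lesssim\sqrt n/\log d .$$

Exponents at $\alpha=\infty$ are read as limits. The window closes at $\alpha=2$, which corresponds to bounded variance of the weights in the influence function of Tchetgen Tchetgen and Shpitser (2012). At that point the parametric rate is missed by a factor $\sqrt{\log d}$.

## 6 Conclusion

BGM can leave both the propensity score and the shape of the mediator law unmodelled because their link is linear. For the smooth nonlinear links of Section 5.3, doing so costs $\kappa(\gamma)$. At fixed signal strength, this cost is small only when the effect is spread over many independent blocks.

Several questions remain. We have not matched the dependence on growing $s$ outside BGM's sparsity regime. For the indirect effect, our lower bound covers only the cubic term. The upper bound excludes the exponential link. We have not studied efficiency, variance estimation or finite-sample performance.

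## Appendix A. Proof of Proposition 4.1

Fix $X=x$, which fixes $T=t$. Blocks with $w_G=0$ play no role and are omitted.

**Step 1: one block.** Drop the index $G$. Let $V=\gamma_G^\top M_G/w$, and let $m_b$ and $\sigma_b^2\in[1/L,C]$ be its conditional mean and variance in arm $b$. Let $Z_b$ have the law of $V-m_b$ in that arm. We claim that if $|f(z)|+|f'(z)|\le(1+|z|)^3$, then
$$|\mathbb Ef(Z_0)-\mathbb Ef(Z_1)|+|\mathbb Ef(\sigma_0Z)-\mathbb Ef(\sigma_1Z)|\le Ch. \tag{A.1}$$
For $h>1/2$ this follows from sub-Gaussianity, so let $h\le1/2$. By Cauchy–Schwarz, any function $u$ of $M_G$ satisfies
$$|\mathbb E_0u-\mathbb E_1u|\le h\{(\mathbb E_0u^2)^{1/2}+(\mathbb E_1u^2)^{1/2}\}.$$
Taking $u=V-m_0$ gives $|m_0-m_1|\le h(\sigma_0+\sigma_1+|m_0-m_1|)$, so $|m_0-m_1|\le Ch$. Now take $u=f(V-m_0)$, and note that
$$|\mathbb E_1f(V-m_0)-\mathbb E_1f(V-m_1)|\le C|m_0-m_1|.$$
This bounds the first term of (A.1). The choice $f(z)=z^2$ gives $|\sigma_0-\sigma_1|\le Ch$, which bounds the second.

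Define the operators $\mathsf P_bu=\mathbb Eu(\cdot+wZ_b)$ and $\mathsf N_bu=\mathbb Eu(\cdot+w\sigma_bZ)$. For $j\in\{2,3\}$, the remainder of the Taylor expansion of $u(t+wz)$ to degree $j-1$ equals $w^j\|u^{(j)}\|_\infty f(z)$, with $f$ as in (A.1). All four variables are centered, and $Z_b$ and $\sigma_bZ$ have equal variance. Therefore
$$\begin{aligned}
\|(\mathsf P_b-\mathsf N_b)u\|_\infty&\le Cw^3\|u'''\|_\infty,\\
\|(\mathsf P_0-\mathsf P_1)u\|_\infty+\|(\mathsf N_0-\mathsf N_1)u\|_\infty&\le Chw^2\|u''\|_\infty,\\
\|(\mathsf P_0-\mathsf P_1-\mathsf N_0+\mathsf N_1)u\|_\infty&\le Chw^3\|u'''\|_\infty .
\end{aligned}\tag{A.2}$$

**Step 2: all blocks.** Put $D_b(x)=\mathbb E[g(t+R)\mid X=x,A=b]-\Gamma(t,v_b)$. By (3.1),
$$\theta_{aa'}-\theta^\star_{aa'}=\mathbb E[D_{a'}(X)-D_A(X)].$$
In each of the three exact cases of the proposition, $D_0=D_1$, which proves that part.

In general, independence gives $D_b=(\prod_G\mathsf P_{b,G}-\prod_G\mathsf N_{b,G})g(t)$. For $y,y'\in[0,1]$, let
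$$\mathsf K_G=y'\{y\mathsf P_{0,G}+(1-y)\mathsf P_{1,G}\}+(1-y')\{y\mathsf N_{0,G}+(1-y)\mathsf N_{1,G}\}.$$
Then $D_0-D_1$ is the integral over the unit square of $\partial_y\partial_{y'}(\prod_G\mathsf K_G)g(t)$.

The $\mathsf K_G$ are convolutions with probability measures. They commute with each other and with differentiation, and they contract the supremum norm. If both derivatives fall on one block, we use the third line of (A.2). If they fall on different blocks, we use the first two lines and the bound on $g^{(5)}$. This gives
$$|D_0-D_1|\le C\sum_Gh_Gw_G^3+C\Big(\sum_Gh_Gw_G^2\Big)\Big(\sum_Gw_G^3\Big).$$

**Step 3: comparison of norms.** Let $\varrho=3\alpha^*\ge3$. By Hölder's inequality, the last bound is at most
$$C\|h(x)\|_\alpha\big(\|w\|_\varrho^3+\|w\|_{2\varrho/3}^2\|w\|_3^3\big).$$
The map $y\mapsto\log\|w\|_{1/y}$ is convex. Both $3/(2\varrho)$ and $1/3$ lie in $[1/\varrho,1/2]$, and
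$$2\cdot\tfrac3{2\varrho}+3\cdot\tfrac13=3\cdot\tfrac1\varrho+2\cdot\tfrac12 .$$
Bounding the convex function by its chord yields $\|w\|_{2\varrho/3}^2\|w\|_3^3\le\|w\|_\varrho^3\|w\|_2^2\le L^2\kappa(\gamma)$. Averaging over $X$ completes the proof. ∎

## Appendix B. Proof of Results from Section 5

The lower bounds share the following setup. Write $X=(X_1,\tilde X)$ and $O=(X_1,A,M,Y)$. For a unit vector $\nu\in\mathbb R^{p-1}$, put $Z=\nu^\top\tilde X$. Each construction has $B_0=B_1=0$, $\phi_0=0$, $\Sigma_0=\Sigma_1=I$ and $\mathbb P(A=1)=1/2$. In each arm, $X$ has mean $e_1$ and has density between $1/2$ and $3/2$ relative to $N(e_1,I)$. This gives Assumption 5.1(1) and BGM's covariate conditions.

In the treated arm, $X_1\sim N(1,1)$ is independent of the other coordinates of $W$, which are centered. So BGM's Riesz vector is $\mathbb E[WW^\top\mid A=1]^{-1}e_1=e_1/2$. Each law can be generated by structural equations with independent errors, so the causal assumptions hold.

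We use Le Cam's bound in the following form. Suppose the target is constant on each of two families, with values $2\delta$ apart. Suppose also that mixtures of their $n$-fold products are within total variation $\varepsilon$. Then any estimator errs by at least $\delta$ with probability at least $(1-\varepsilon)/2$ under some member.

### B.1 Proof of Theorem 5.3

Choose a compact interval $I$ on which $g$ is not a polynomial of degree at most two. Let $\pi$ be the projection of $g$ onto such polynomials in $L^2$ of the Gaussian measure restricted to $I$. Let $\psi$ be the positive multiple of $(g-\pi)\mathbb 1_I$ with $\|\psi\|_\infty=1/2$. Under the Gaussian measure, $\psi$ is orthogonal to $1,z,z^2$, and $\mathbb E[g(Z)\psi(Z)]>0$.

Let $X\sim N(e_1,I)$. Put $\xi=1$ if $|Z|\le z_0$ and $\xi=-1$ otherwise, where $\mathbb P(|Z|\le z_0)=2/3$. Set
$$\mathbb P(A=0\mid X)=\tfrac38\ \text{ if }\xi=1,\qquad \mathbb P(A=0\mid X)=\tfrac34\ \text{ if }\xi=-1. \tag{B.1}$$
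Then $\mathbb P(A=0,\xi=1)=\mathbb P(A=0,\xi=-1)=1/4$. So $\xi$ is symmetric among the controls, although $\mathbb E\xi=1/3$.

Given $X$, let $M\sim N(0,I)$ in the treated arm. In the control arm, let $M$ have density $1+\xi\psi(M_1)$ relative to $N(0,I)$. The resulting law $P_\nu$ belongs to $\mathcal P_0$.

By the symmetry of $\xi$ among controls, $O$ has the same law under $P_\nu$ as under $Q_0$. Hence $Q_0$ is the law $Q$ of Lemma C.1. The density $\ell$ in that lemma is even in $z$, and it is at most $3$ because $O$ depends on $Z$ only through $\xi$. By Lemma C.1(a), the uniform mixture of the $P_\nu^n$ is within $o(1)$ of $Q_0^n$ in total variation.

The values of $\theta_{00}$ and $\theta_{11}$ agree under $P_\nu$ and $Q_0$, while
$$\theta_{10}(P_\nu)-\theta_{10}(Q_0)=\tfrac13\mathbb E[g(Z)\psi(Z)]=:2c .$$
Le Cam's bound gives (a). Under $Q_0$, an interval as in (b) contains each of the two target values with probability at least $1-\delta-o(1)$, which gives (b). ∎

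**Remark B.1.** Projecting onto polynomials of degree $j$ shows that fixing $j$ conditional moments of $U$ does not help, unless $g$ is a polynomial of degree at most $j$. Also, if $g$ is not a polynomial of degree at most two on $[-1/2,1/2]$, the same proof works with $M$ uniform on $[-1/2,1/2]^q$ in place of Gaussian. The mediator densities are then at least $1/2$ on their support, as the literal form of BGM's positivity assumption requires.

### B.2 Proof of Theorem 5.4

Since $\Gamma_v=\Gamma_{tt}/2$, all first and second partial derivatives of $\Gamma$ are bounded on $\mathbb R\times[0,\infty)$. With probability tending to one, every $I_{b,l}$ has at least $cn$ elements and the bounds of Lemma C.2 hold.

**Step 1: pilot errors.** Let $\vartheta^\star=(\beta,\gamma,B_0^\top\gamma,B_1^\top\gamma)$, $\Delta=\phi-\hat\phi$ and $\delta_b=(B_b-\hat B_b)^\top\hat\gamma$. We have $\|\hat\gamma\|_1\le L\sqrt k+Ck\lambda\le C\sqrt k$. Hence $\|\delta_b\|_2\le C\sqrt{sk}\,\lambda$ and $\|\delta_b\|_1\le Csk\lambda$.

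The rows of $B_b$ and $\hat B_b$ have $\ell_1$ norm at most $C\sqrt s$. Since
$$B_b^\top\gamma-\hat B_b^\top\hat\gamma=B_b^\top(\gamma-\hat\gamma)+\delta_b, \tag{B.2}$$
we obtain $\|\vartheta^\star-\hat\vartheta\|_2^2\le Csk\lambda^2$ and $\|\vartheta^\star-\hat\vartheta\|_1\le Csk\lambda$.

**Step 2: the gradient.** For $l\in\{2,3\}$, with all quantities evaluated at $\hat\vartheta$,
$$\begin{aligned}\nabla F_l={}&\frac1m\sum_{i\in\mathcal D_l}\Big[g'(T_i+R_i)\nabla(T_i+R_i)+\{\Gamma_t(T_i,v_{a',l})-\Gamma_t(T_i,v_{A_i,l})\}\nabla T_i\Big]\\&+\sum_b\frac{2\hat c_{b,l}}{|I_{b,l}|}\sum_{i\in I_{b,l}}R_i\nabla R_i .\end{aligned}$$
Here $\hat c_{b,l}$ is the fold average of $(\mathbb 1\{a'=b\}-\mathbb 1\{A_i=b\})\Gamma_v(T_i,v_{b,l})$. The vectors $\nabla T_i$ and $\nabla R_i$ consist of blocks $0$, $\pm X_i$ and $M_i$, so they are sub-Gaussian.

Condition on $\mathcal D_1$. The scalars $v_{b,l}$, $\hat c_{b,l}$ and $m/|I_{b,l}|$ are within $O_p(n^{-1/2})$ of their population counterparts. Replacing them by those counterparts changes $\nabla F_l$ by $O_p(n^{-1/2})$ in supremum norm, because $\max_jm^{-1}\sum_iW_{ij}^2=O_p(1)$.

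What remains is an average of i.i.d. vectors whose unit projections are uniformly sub-exponential. Its mean $\bar z=(\bar z_\beta,\bar z_\gamma,\bar z_0,\bar z_1)$ depends only on $\mathcal D_1$ and satisfies $\|\bar z\|_2\le C$. Bernstein's inequality and a union bound give
$$\|\nabla F_l(\hat\vartheta)-\bar z\|_\infty=O_p(\lambda),\qquad l\in\{2,3\}. \tag{B.3}$$

Put $\bar z_\phi=(\bar z_\beta,\bar z_\gamma+B_0\bar z_0+B_1\bar z_1)$, so that $\|\bar z_\phi\|_2\le C$. The identity $\hat B_bz_b-B_b\bar z_b=\hat B_b(z_b-\bar z_b)+(\hat B_b-B_b)\bar z_b$ shows that $\|z_\phi-\bar z_\phi\|_\infty=O_p(\sqrt s\,\lambda)$.

**Step 3: linearization.** Let dots denote derivatives along the segment from $\hat\vartheta$ to $\vartheta^\star$. The quantities $\dot T_i$ and $\dot R_i$ are constant on the segment. By independence of the folds,
$$E^2:=m^{-1}\sum_{i\in\mathcal D_3}(\dot T_i^2+\dot R_i^2)=O_p(sk\lambda^2).$$
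By convexity, $v_{b,3}=O_p(1)$ uniformly on the segment. Hence $|\dot v_{b,3}|=O_p(1)E$ and $\ddot v_{b,3}\le CE^2$. It follows that $\sup|\ddot F_3|=O_p(sk\lambda^2)$. Taylor's theorem, (B.2) and (B.3) now give
$$F_3(\vartheta^\star)-F_3(\hat\vartheta)=\bar z_\phi^\top\Delta+\sum_b\bar z_b^\top\delta_b+O_p(sk\lambda^2). \tag{B.4}$$

**Step 4: the corrections.** By (C.1) below and $g'>0$, we have $\mathbb E[g'(W^\top\hat\phi)WW^\top\mid A=a,\mathcal D_1]\succeq cI$. Apply Lemma C.3 to $\bar z_\phi$ and to $\bar z_b$. The optimality of the weights and the triangle inequality give
$$\Big\|\bar z_\phi-\sum_i\hat\tau_ig'(W_i^\top\hat\phi)W_i\Big\|_\infty=O_p(\sqrt s\,\lambda),\qquad\Big\|\bar z_b-\sum_i\hat\omega_{b,i}X_i\Big\|_\infty=O_p(\lambda).$$
The residuals are
$$Y_i-g(W_i^\top\hat\phi)=\epsilon_i+g'(W_i^\top\hat\phi)W_i^\top\Delta+O\{(W_i^\top\Delta)^2\},\qquad R_i(\hat\vartheta)=U_i^\top\hat\gamma+X_i^\top\delta_{A_i}.$$
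The quadratic terms contribute at most $C\|\hat\tau\|_2\{\sum_i(W_i^\top\Delta)^4\}^{1/2}=O_p(k\lambda^2)$. By Hölder's inequality, the linear terms cancel those in (B.4) up to $O_p(sk\lambda^2)$. Thus
$$\hat\theta_{aa'}=F_3(\vartheta^\star)+\sum_i\hat\tau_i\epsilon_i+\sum_{b,i}\hat\omega_{b,i}U_i^\top\hat\gamma+O_p(sk\lambda^2).$$

**Step 5: conclusion.** Expanding in $v_{b,3}(\vartheta^\star)-v_b=O_p(n^{-1/2})$ gives
$$F_3(\vartheta^\star)=\theta^\star_{aa'}+m^{-1}\sum_{i\in\mathcal D_3}J_i+O_p(n^{-1}).$$
Condition on $\mathcal D_1$, $\mathcal D_2$, the pairs $(W_i,A_i)$ in $\mathcal D_4$, and the pairs $(X_i,A_i)$ in $\mathcal D_5$. The weights are then fixed, and replacing $\hat\gamma$ by $\gamma$ in the last sum costs $o_p(n^{-1/2})$.

The terms $J_i/m$, $\hat\tau_i\epsilon_i$ and $\hat\omega_{b,i}U_i^\top\gamma$ are conditionally independent and centered. Their total variance is $\sigma_n^2/n\le C/n$. With Proposition 4.1, this proves the rate.

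Their third absolute moments sum to $O(n^{-5/3})=o(n^{-3/2})$. The Berry–Esseen inequality, applied conditionally, gives the normal limit. ∎

### B.3 Proof of Theorem 5.5

Let $v=\|\gamma\|_2^2\in[0,1]$, abbreviate $\Gamma(t,v)$ to $\Gamma(t)$, and note that $\kappa=\kappa(\gamma)\le1$. For $X_1\sim N(1,1)$, there is $c_0>0$, not depending on $v$, such that
$$\mathbb E|\Gamma_{ttt}(X_1)|\ge c_0,\qquad\operatorname{Var}\Gamma_t(X_1)\ge c_0,\qquad\Gamma_t(0)\ge c_0. \tag{B.5}$$
To see this, note that $g'$ is positive, bounded and nonconstant, so $g'''\not\equiv0$. Gaussian convolution is injective on bounded continuous functions. Hence all three quantities are positive, and they are continuous in $v\in[0,1]$.

**(a)** Assume $\gamma\ne0$. Choose $u_G\ge0$, supported on blocks with $w_G>0$, such that $\|u\|_\alpha=1$ and $\sum_Gu_Gw_G^3=\kappa$. If $\alpha=1$, take $u$ supported on one block. Put $Z_G=\gamma_G^\top M_G/w_G$.

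Let $\psi(z)=(z^3-c_\Lambda z)\mathbb 1\{|z|\le\Lambda\}$, where $c_\Lambda$ makes $\psi$ orthogonal to $z$ under the Gaussian measure. Being odd, $\psi$ is also orthogonal to $1$ and $z^2$. As $\Lambda\to\infty$, it converges in $L^2$ to $z^3-3z$. With $M\sim N(0,I)$, define
$$f(t,y)=\mathbb E\Big[g(t+\gamma^\top M)\prod_G\{1+yu_G\psi(Z_G)\}\Big].$$

Gaussian integration by parts gives
$$\mathbb E[g(t+\gamma^\top M)(Z_G^3-3Z_G)]=w_G^3\Gamma_{ttt}(t).$$
The difference $\psi-(z^3-3z)$ is orthogonal to quadratics. By Taylor expansion in $Z_G$, replacing $z^3-3z$ by $\psi$ therefore changes this expectation by at most $Cw_G^3\|\psi-(z^3-3z)\|_{L^2}$. So we can fix $\Lambda$, depending only on $g$, such that
$$|\partial_yf(t,0)-\kappa\Gamma_{ttt}(t)|\le c_0\kappa/2\quad\text{for all }t. \tag{B.6}$$

Similarly, $\|\mathbb E[\tilde g(\cdot+w_GZ)\psi(Z)]\|_\infty\le Cw_G^3\|\tilde g'''\|_\infty$ for any smooth $\tilde g$. Apply this to two distinct blocks, and integrate the remaining factors, which are probability densities. Since $g^{(6)}$ is bounded,
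$$|\partial_y^2f(t,y)|\le C\kappa^2\quad\text{whenever }|y|\,\|\psi\|_\infty\le1/2. \tag{B.7}$$

Now let $\zeta(t)=\operatorname{sign}\Gamma_{ttt}(t)$, and let $\varepsilon>0$ be a small constant with $\varepsilon\|\psi\|_\infty\le1/2$. Define $P_\nu^\pm$ as follows. Draw $X\sim N(e_1,I)$, and draw $A$ by (B.1). Take $\beta_1=e_1$ and $\gamma_1=\gamma$. Treated mediators are $N(0,I)$. Control mediators have, relative to $N(0,I)$, the density
$$\mathsf r=\prod_G\{1\pm\varepsilon\,\xi\,\zeta(X_1)u_G\psi(Z_G)\}.$$

These laws belong to $\mathcal P(\gamma)$. The blocks are conditionally independent, with mean zero and identity covariance. In a suitable orthonormal basis, the coordinates of $M$ are independent and centered, with densities at most $3/2$ times the Gaussian density. So $M$ is conditionally sub-Gaussian. Also $h_G\le u_G/2$.

The restrictions on $\mathsf r$ hold as well. If $\alpha\le2$, then $\mathbb E[\mathsf r^2\mid A=1]\le\prod_G(1+u_G^2/4)\le e^{1/4}$. If $u$ is supported on one block, then $\mathsf r\in[1/2,3/2]$.

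Among controls, $\xi$ is symmetric and independent of $X_1$. Hence $O$ has the same law for both signs. As in B.1, Lemma C.1(a) shows that both mixtures are within $o(1)$ of the same $Q^n$.

The values of $\theta_{00}$ and $\theta_{11}$ do not depend on the sign. Since $\mathbb P(\xi=1)=2/3$, (B.5)–(B.7) give
$$\theta_{10}(P_\nu^+)-\theta_{10}(P_\nu^-)=\tfrac13\mathbb E\big[f(X_1,\varepsilon\zeta(X_1))-f(X_1,-\varepsilon\zeta(X_1))\big]\ge\tfrac13\varepsilon\kappa(c_0-C\varepsilon).$$
For small $\varepsilon$, Le Cam's bound proves (a).

**(b)** Let $(X,A,M)$ be distributed as under $Q_0$. Take $\gamma_1=\gamma$ and $\beta_1=\pm\varepsilon n^{-1/2}e_1$. By (5.1), the $\chi^2$ divergence for one observation is at most $C\varepsilon^2/n$. So the product laws are within total variation $1/3$ for small $\varepsilon$. The values of $\theta_{10}$ differ by $2\varepsilon n^{-1/2}\Gamma_t(0)+O(n^{-1})$, and $\theta_{00}=g(0)$ for both laws. Now use (B.5).

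**(c)** Let $j=\min\{k-1,n\}$ and $\eta^2=\varepsilon\min\{1,j\log p/n\}$, for a small constant $\varepsilon$. Let $\nu=\mathbb 1_S/\sqrt j$, where $S$ is a uniformly random set of $j$ coordinates. Put
$$\zeta(t)=\{\Gamma_t(t)-\mathbb E\Gamma_t(X_1)\}/\|g'\|_\infty\in[-1,1].$$

In the treated arm, let $X\sim N(e_1,I)$. In the control arm, let $X$ have density $1+\frac12\zeta(X_1)\sin(\eta Z)$ relative to that law. Both $\zeta(X_1)$ and $\sin(\eta Z)$ are centered, so the marginal laws of $X_1$ and $\tilde X$ are unchanged. Let $M\sim N(0,I)$ independently of $(X,A)$. Take $\gamma_1=\gamma$ and $\beta_1=(1,\pm\eta\nu)$. These laws belong to $\mathcal P(\gamma)$ and have $\mathsf r=1$.

Among the treated, $Z$ is symmetric and independent of $(X_1,M)$. So $O$ again has the same law for both signs.

We next bound the quantity $\chi^2$ of Lemma C.1. The control arm contributes at most $\eta^2/4$. By convexity of the divergence and (5.1), the treated arm contributes at most
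$$\mathbb E\exp\{C\eta^2(Z-Z')^2\}-1\le C\eta^2,$$
where $Z'$ is an independent copy of $Z$. For small $\varepsilon$ we get $n\chi^2/j\le\frac16\log p$. Since $j^2\le p^{2/3}$, Lemma C.1(b) shows that both mixtures are within $o(1)$ of the same $Q^n$.

Finally, $\theta_{00}=g(0)$ for both signs. With expectations taken under $N(e_1,I)$, the two values of $\theta_{10}$ differ by
$$\tfrac14\mathbb E\big[\zeta(X_1)\sin(\eta Z)\{\Gamma(X_1+\eta Z)-\Gamma(X_1-\eta Z)\}\big]=\frac{\eta^2e^{-\eta^2/2}\operatorname{Var}\Gamma_t(X_1)}{2\|g'\|_\infty}+O(\eta^3).$$
By (B.5), this is at least $c\eta^2$ for small $\varepsilon$. ∎

**Remark B.2.** Part (c) perturbs $\beta_1$, but the same term arises from an unknown $\gamma_1$ when $\beta_1=e_1$ is known. Suppose $q\ge p+k$. Take $p-1$ mediators outside the support of $\gamma$ to be $\tilde M=\tilde X+N(0,I)$, and give them coefficients $\pm\eta\nu/\sqrt2$.

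These data are a fixed randomization of those in (c), with $\tilde M/\sqrt2$ in the role of $\tilde X$ in the treated arm. The last display holds with $\eta Z/\sqrt2$ inside $\Gamma$ and variance $v+\eta^2/2$, and its leading term is divided by $\sqrt2$. So the separation is still of order $\eta^2$.

### B.4 Proof of Corollary 5.6

Under (i), $sk\lambda^2\lesssim n^{-1/2}$. Under (ii), $sk\lambda^2\asymp k\log p/n$. In both cases, Theorems 5.4 and 5.5 give (5.2) and the statement for $\theta_{\rm NIE}$.

For singleton blocks and $\|\gamma\|_2=1$, Hölder's inequality gives $\kappa(\gamma)\ge k^{-1/2-1/\alpha}$, with equality for $k$ entries of equal magnitude. The sum $k\lambda^2+k^{-1/2-1/\alpha}$ is minimized at $k\asymp\lambda^{-4\alpha/(3\alpha+2)}$, where it has order $\lambda^{2(\alpha+2)/(3\alpha+2)}$. Requiring each summand to be $O(n^{-1/2})$ gives the window. ∎

## Appendix C. Proof of Additional Lemmas

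**Lemma C.1 (A hidden index).** *Let $(O,Z)$, with $Z\sim N(0,1)$, have density $\ell$ relative to the product of its marginals. Suppose $\chi^2=\|\ell\|_{L^2}^2-1<\infty$. For a unit vector $\nu$, let $P_\nu$ be the law under which $(O,\nu^\top\tilde X)$ is distributed as $(O,Z)$ and the part of $\tilde X$ orthogonal to $\nu$ is an independent standard Gaussian. Let $Q$ be the law under which $O$ and $\tilde X\sim N(0,I_{p-1})$ are independent. Put $\bar P=\mathbb E_\nu P_\nu^n$.*

*(a) If $\ell$ is even in $z$, $\nu$ is uniform on the sphere, and $p>2n+2$, then*
$$\chi^2(\bar P\,\|\,Q^n)\le\exp\{n/(p-2-2n)\}-1 .$$

*(b) If $\nu=\mathbb 1_S/\sqrt j$ for a uniformly random set $S$ of size $j$, then*
$$\chi^2(\bar P\,\|\,Q^n)\le\exp\{j^2e^{n\chi^2/j}/(p-1)\}-1 .$$

*Proof.* Expand $\ell(o,z)=\sum_i\ell_i(o)H_i(z)$ in orthonormal Hermite polynomials. Then $\ell_i(O)=\mathbb E[H_i(Z)\mid O]$. So the numbers $a_i=\mathbb E\ell_i(O)^2$ satisfy $a_0=1$, $a_i\le1$ and $\sum_{i\ge1}a_i=\chi^2$.

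We have $dP_\nu/dQ=\ell(O,\nu^\top\tilde X)$. Let $\nu'$ be an independent copy of $\nu$, and put $r=\nu^\top\nu'$. Hermite orthogonality gives
$$1+\chi^2(\bar P\,\|\,Q^n)=\mathbb E\Big(\sum_ia_ir^i\Big)^n .$$

In (a), the odd terms vanish, so the sum is at most $(1-r^2)^{-1}$. Since $1-r^2\sim{\rm Beta}(\frac{p-2}2,\frac12)$,
$$\mathbb E(1-r^2)^{-n}=\prod_{i=1}^n\Big(1+\frac1{p-2-2i}\Big),$$
which gives the claim.

In (b), $r=|S\cap S'|/j\in[0,1]$, so the sum is at most $1+\chi^2r\le e^{\chi^2r}$. The moment generating function of a hypergeometric variable is at most that of the corresponding binomial (Hoeffding, 1963, Theorem 4). Hence $\mathbb Ee^{n\chi^2r}\le\{1+je^{n\chi^2/j}/(p-1)\}^j$. ∎

The next lemma uses a small-ball bound. In each arm, $W$ is the image of $(X,U)$ under a linear map that is bounded and has a bounded inverse. So $W$ is sub-Gaussian and $\mathbb E[WW^\top\mid A=a]\succeq cI$. The Paley–Zygmund and Chebyshev inequalities then give constants $c_1,C_1$ such that
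$$\mathbb P\big(|W^\top u|\ge c_1,\ |W^\top\phi'|\le C_1\mid A=a\big)\ge c_1\quad\text{if }\|u\|_2=1,\ \|\phi'\|_2\le L+1. \tag{C.1}$$

**Lemma C.2 (Pilot estimators).** *Under the conditions of Theorem 5.4, with probability tending to one, $\|\hat\phi-\phi\|_2\le C\sqrt k\lambda$ and $\|\hat\phi-\phi\|_1\le Ck\lambda$. On the same event, every row of $\hat B_b-B_b$ has $\ell_2$ norm at most $C\sqrt s\lambda$ and $\ell_1$ norm at most $Cs\lambda$.*

*Proof.* We follow the standard argument of Negahban et al. (2012). Let $\mathcal L$ be the convex loss in Step 1, and put
$$\mathcal B(D)=\mathcal L(\phi+D)-\mathcal L(\phi)-\nabla\mathcal L(\phi)^\top D.$$
For large $K_1$, Bernstein's inequality gives $\|\nabla\mathcal L(\phi)\|_\infty\le K_1\lambda/2$ with probability tending to one. Let $S$ be the support of $\phi$. Any $D$ that does not increase the penalized loss then satisfies
$$0\le\mathcal B(D)\le\tfrac12K_1\lambda(3\|D_S\|_1-\|D_{S^c}\|_1). \tag{C.2}$$
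In particular $\|D\|_1\le4\sqrt{2k}\|D\|_2$.

The derivative $g'$ is bounded below on compact sets. So for $0<\|D\|_2\le1$ and $u=D/\|D\|_2$,
$$\mathcal B(D)\ge\frac{c\|D\|_2^2}{|I_{a,1}|}\sum_{i\in I_{a,1}}\mathbb 1\{|W_i^\top\phi|\le C_1\}\min\{(W_i^\top u)^2,1\}.$$
By (C.1), each summand has mean at least $c$. By symmetrization and contraction, the largest deviation of the average over $\|u\|_1\le4\sqrt{2k}$ has expectation at most $C\sqrt k\lambda\to0$. Hence, with probability tending to one, $\mathcal B(D)\ge c\|D\|_2^2$ for all such $D$. Combined with (C.2), this gives $\|D\|_2\le C\sqrt k\lambda$.

If some $D$ with $\|D\|_2>1$ did not increase the penalized loss, neither would $D/\|D\|_2$, by convexity. This contradicts the bound just proved for large $n$. So a minimizer exists and satisfies both bounds.

For the rows of $B_b$, repeat the argument with the identity link and no indicator. The curvature event is common to all rows. The score bound holds for all $pq$ entries at once by a union bound. ∎

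**Lemma C.3 (Balancing weights).** *Let $V_1,\dots,V_N$ be i.i.d. vectors of dimension at most $d$, with $cn\le N\le n$, $\|V_i\|_{\psi_2}\le C$ and $\lambda\to0$. Let $0\le f\le C$ satisfy $H=\mathbb E[f(V_1)V_1V_1^\top]\succeq cI$, and let $\|z\|_2\le C$. For large $K_2$, the weights $\tau_i=V_i^\top H^{-1}z/N$ are admissible with probability tending to one, and*
$$\Big\|z-\sum_i\tau_if(V_i)V_i\Big\|_\infty=O_p(\lambda).$$

*Proof.* The variables $N\tau_i$ are i.i.d. and uniformly sub-Gaussian. So $n\|\tau\|_2^2$ concentrates around a bounded mean, and $\|\tau\|_\infty=O_p(\sqrt{\log n}/n)$. The vectors $N\tau_if(V_i)V_i$ have mean $z$ and uniformly sub-exponential coordinates. Bernstein's inequality and a union bound finish the proof. ∎
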